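# How Large Can the Learning Rate of APMSqueeze Be? Tight Worst-Case Bounds with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

APMSqueeze, later known as 1-bit Adam, compresses the momentum with error compensation and then multiplies it by a frozen diagonal preconditioner. Its analysis needs a learning rate proportional to $1-\beta$, where $\beta$ is the momentum parameter. The uncompressed method has no such restriction. We determine when the restriction is necessary, in the setting of exact gradients.

For Top-$k$ compression that keeps a fraction $\delta\le 1/2$ of the entries, the largest learning rate that is stable for all lower-bounded smooth objectives and all preconditioners of condition number $\kappa$ is
$$\gamma^*\asymp\frac{\delta}{L}\left(1+\frac{(\kappa^{1/4}-\kappa^{-1/4})^2}{1-\beta}\right)^{-1}.$$
Here $L$ is the smoothness constant in the preconditioned norm, and the hidden constants are absolute. Rescaling before compression raises the threshold to order $\delta/L$, for every $\beta$ and $\kappa$.

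When $\beta$ and the number of workers exceed absolute constants, we also construct convex quadratics on which APMSqueeze is exponentially unstable. This happens at $\gamma L\gtrsim(1-\beta)\delta$ for Top-$k$ with a preconditioner that has $\kappa=2$. It happens at $\gamma L\gtrsim(1-\beta)/\sqrt b$ for 1-bit compression of chunks of length $b$, with any preconditioner.

## 1 Introduction

Large models are trained on many devices, and communication often limits the speed of training. Error-compensated compression reduces this cost for SGD, but it does not combine directly with Adam. Tang et al. (2020) addressed this with APMSqueeze. Their method runs Adam for a warm-up period, freezes the second moment, and continues as preconditioned momentum SGD with a compressed momentum.

There is a wide gap between the learning rates covered by their theory and those available without compression. Let $L$ be the preconditioned smoothness constant. Uncompressed momentum is stable on convex quadratics for $\gamma L<2(1+\beta)/(1-\beta)$ (Polyak, 1964), and full-batch Adam has been observed to run near this limit (Cohen et al., 2022). On general smooth objectives, $\gamma L<2$ suffices (Ochs et al., 2014). The analysis of APMSqueeze needs $\gamma L\lesssim1-\beta$, although its experiments keep Adam's learning rate. This leads to our question: *How far can the learning rate of APMSqueeze be raised, and which part of the algorithm sets the limit?*

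The answer depends on whether the map "compress, then precondition" is a gradient field. Top-$k$ is the gradient of a convex function, and this gives the algorithm an energy. A preconditioner applied afterwards can destroy that structure, so that oscillations of the momentum add energy. The norm-preserving scale of the 1-bit compressor has the same effect.

**(Contributions)** All results concern the compression stage with exact gradients.

- For Top-$k$ with $\delta\le1/2$, we find the worst-case stable learning rate up to absolute constants, jointly in $\beta$, $\delta$ and $\kappa$ (Theorems 1 and 2). Above it, the loss can tend to $+\infty$ on a nonconvex objective while all gradients and compression errors stay bounded.
- For nearest-point compressors, which include Top-$k$, we show that rescaling before compression removes both $\beta$ and $\kappa$ from the learning-rate condition (Corollary 1).
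- For both compressors used by Tang et al., we show that the factor $1-\beta$ is necessary even on convex quadratics, provided $\beta$ and the number of workers exceed absolute constants (Theorem 3).

**Problem Setting.** There are $n$ workers minimizing $f:\mathbb R^{nb}\to\mathbb R$. Each vector is split into $n$ chunks of length $b$, and the chunks are compressed separately. The frozen preconditioner $V=\operatorname{diag}(1/\sqrt{v_{T_w}})$ is a positive diagonal matrix. As in the original analysis, we treat $V$ as given, and we start at $t=0$ with zero momentum and zero errors.

**Notations and definitions.**

- $\|\cdot\|$ is the Euclidean norm, and $\|x\|_A^2=x^\top Ax$.
- $f^*=\inf f$, $\Delta=f(x_0)-f^*$ and $g_t=\nabla f(x_t)$.
- $a=1-\beta$, where $\beta\in[0,1)$.
- $\kappa=V_{\max}/V_{\min}$ and $r=\sqrt\kappa$.
- $\psi=(\kappa^{1/4}-\kappa^{-1/4})^2=(r-1)^2/r$.
- $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants, unless stated otherwise.

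## 2 Related Work

**Error-Compensated Compression:** The technique is due to Seide et al. (2014). Karimireddy et al. (2019) and Stich and Karimireddy (2020) analyze it through virtual iterates. Without momentum or preconditioning, the latter allow learning rates of order $\delta/L$. Our Lemma 1 is their argument in a weighted norm. The guarantees of Tang et al. (2019, 2020, 2021) assume bounded compression errors. Moayedikia (2026) gives sufficient conditions, not claimed to be sharp, for bounded buffers in a compressed-momentum scheme. Li et al. (2021) rescale each layer's momentum before compression and report less divergence, which anticipates the rescaling in Corollary 1.

**Lower Bounds:** Huang et al. (2022) prove complexity lower bounds for the worst compressor in a contractive or unbiased class. Berg Thomsen et al. (2025, 2026) give tight analyses of EF and EF21 over contractive compressors. Our compressors are fixed, and the effect we study comes from their interaction with momentum and a preconditioner. Prescribing a trajectory and then fitting a function to it is an established technique. Goujaud et al. (2023) use it for the heavy-ball method, and Smirnova and Kravatskiy (2026) for sign-compressed Muon. We know of no earlier result that determines the joint dependence on $\beta$, $\delta$ and $\kappa$.

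**Momentum and Energy:** Maddison et al. (2018) and Chen et al. (2024) study momentum methods with non-quadratic kinetic energies. We compare the kinetic energy with its value at a moving average, which is the idea behind the multipliers of Zames and Falb (1968); see also Lessard et al. (2016). Forces with nonzero curl are a known source of non-conservative motion (Berry and Shukla, 2012). Our quadratic examples use the describing-function idea from control theory.

## 3 APMSqueeze as a Mechanical System

We first recall the compressors, and then rewrite the algorithm.

### 3.1 Compression Methods

Tang et al. use two operators on a chunk $p\in\mathbb R^b$.

- *Top-$k$* keeps the $k$ entries of largest magnitude. We break ties by index.
- *1-bit compression* returns $(\|p\|/\sqrt b)\operatorname{sign}(p)$, with $\operatorname{sign}(0)=1$.

We call a positively homogeneous map $\mathcal C$ a *nearest-point compressor with parameter $\delta\in(0,1]$* if $\mathcal C(p)$ is a Euclidean nearest point to $p$ in a fixed closed cone $\mathcal K$, and $\|\mathcal C(p)\|^2\ge\delta\|p\|^2$. The cone need not be convex.

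Chunkwise Top-$k$ is an example, with $\delta=k/b$. Sign compression with the scale $\|p\|_1/b$ is another, with $\delta=1/b$. The 1-bit operator above is not one.

Optimality along the ray through $\mathcal C(p)$ gives $\langle p,\mathcal C(p)\rangle=\|\mathcal C(p)\|^2$. Therefore
$$K(P):=\frac a2\|\mathcal C(P)\|^2=a\max_{c\in\mathcal K}\Big(\langle P,c\rangle-\tfrac12\|c\|^2\Big)\tag{1}$$
is convex, and $a\,\mathcal C(P)$ is a subgradient of $K$ at $P$.

### 3.2 The Updating Form

With exact gradients, all workers hold the same state. Every compressor above satisfies $\mathcal C\circ\mathcal C=\mathcal C$, so the second compression pass changes nothing. APMSqueeze becomes
$$p_t=\beta m_{t-1}+a g_t+e_{t-1},\qquad m_t=\mathcal C(p_t),\qquad e_t=p_t-m_t,\qquad x_{t+1}=x_t-\gamma Vm_t .$$
In terms of $P_t=p_t/a$, with $P_{-1}=m_{-1}=0$, this reads
$$P_t=P_{t-1}-m_{t-1}+g_t,\qquad m_t=a\,\mathcal C(P_t),\qquad x_{t+1}=x_t-\gamma Vm_t .\tag{2}$$

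### 3.3 Where Energy Enters

The following picture motivates the proofs. For $V=I$ and a nearest-point compressor, (2) discretizes a Hamiltonian system with friction, whose energy is $f/\gamma+K$. For general $V$, the first-order change of $f/\gamma$ along a loop of $P$ is
$$-\sum_t\langle g_{t+1},Vm_t\rangle=-a\sum_t\langle V\mathcal C(P_t),P_{t+1}-P_t\rangle-a^2\sum_t\|\mathcal C(P_t)\|_V^2 .$$
The last term is friction, and has order $a^2$. The other term has order $a$, and approximates the circulation $\oint\langle V\mathcal C(P),dP\rangle$. When the circulation is nonzero, it can outweigh the friction.

## 4 Theoretical Analysis

We state the assumptions, then the stability guarantee, and then the matching example.

**Assumption 1.**

1. **Preconditioned smoothness:** $\|\nabla f(x)-\nabla f(y)\|_V\le L\|x-y\|_{V^{-1}}$ for all $x,y$.
2. **Lower-bounded loss:** $f^*>-\infty$.
3. **Exact gradients:** every worker computes $\nabla f(x_t)$.

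The third item is the case $\sigma=0$ of the variance assumption of Tang et al. Their proof uses $L_EV_{\max}$ in place of $L$, where $L_E$ is the Euclidean smoothness constant. The best constants satisfy $L\le L_EV_{\max}\le\kappa L$, so the two conventions agree within a factor of two when $\kappa\le2$.

Define
$$\Phi=\frac1\delta\left(1+\frac{\psi}{1-\beta}\right).$$

**Theorem 1.** There is an absolute constant $c_1>0$ with the following property. Under Assumption 1, let $\mathcal C$ be a nearest-point compressor with parameter $\delta$, and let $\gamma L\le c_1/\Phi$. Then $\sup_tf(x_t)<\infty$, and
$$\sum_{t=0}^\infty\|\nabla f(x_t)\|_V^2\lesssim\frac\Delta\gamma+\frac{L\Delta}{(1-\beta)\delta}.$$

**Theorem 2.** There is an absolute constant $C_2$ with the following property. Let $\mathcal C$ be Top-$k$ with $\delta=k/b\le1/2$, and let $n\ge1$, $\beta\in[0,1)$ and $\kappa\ge1$. There is a preconditioner of condition number $\kappa$ such that, whenever $\gamma L\ge C_2/\Phi$, some $f$ satisfying Assumption 1 has
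$$f(x_t)\to+\infty .$$
Along this run, $g_t$ and $e_t$ are bounded.

Now consider the *rescaled* variant, which sends $\mathcal C(V^{1/2}p_t)$ and sets $m_t=V^{-1/2}\mathcal C(V^{1/2}p_t)$. Every worker knows $V$, so the messages keep their size.

**Corollary 1.** Under Assumption 1, with a nearest-point compressor, the rescaled variant satisfies the conclusions of Theorem 1 whenever $\gamma L\le c_1\delta$, for every $\beta$ and $V$. If $f$ is also convex with a minimizer $x^*$, then
$$\sum_{t=0}^\infty\big(f(x_t)-f^*\big)\le\frac{\|x_0-x^*\|_{V^{-1}}^2}{2\gamma}+O\!\left(\frac{\Delta}{(1-\beta)\delta}\right).$$

For Top-$k$, Theorems 1 and 2 give three regimes.

| Preconditioner | Order of the threshold for $\gamma L$ |
|---|---|
| $\kappa-1\le\sqrt{1-\beta}$ | $\delta$ |
| $\sqrt{1-\beta}\le\kappa-1\le1$ | $(1-\beta)\delta/(\kappa-1)^2$ |
| $\kappa\ge2$ | $(1-\beta)\delta/\sqrt\kappa$ |

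We draw two consequences.

- **(Source of the restriction)** A ratio of two between entries of $V$ already forces the full factor $1-\beta$. The factor disappears if either the compression or the preconditioner is removed.
- **(Comparison to the original guarantee)** The runs in Theorem 2 satisfy the bounded-error assumption of Tang et al. They do not contradict that paper's gradient bound, which has an error floor. They show that the loss can diverge under its assumptions.

## 5 Examples on Convex Quadratics

The objectives in Theorem 2 are nonconvex and depend on $\gamma$. With enough chunks, a single convex quadratic defeats every learning rate above the threshold.

**Theorem 3.** There are absolute constants $n_0$, $\beta_0<1$ and $C_3$ with the following property. Let $n\ge n_0$, $b\ge2$ and $L>0$, and consider either of these cases.

- (a) $\mathcal C$ is Top-$k$ with $k\le b/2$. In each chunk, $V$ equals $1/2$ on $\lfloor b/2\rfloor$ coordinates and $1$ on the rest. Put $\delta_0=k/b$.
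- (b) $\mathcal C$ is 1-bit compression, and $V$ is arbitrary. Put $\delta_0=1/\sqrt b$.

Then there is a convex quadratic $f\ge0$ satisfying Assumption 1 such that
$$\limsup_{t\to\infty}f(x_t)^{1/t}>1$$
for all $\beta\in[\beta_0,1)$, all $\gamma\ge C_3(1-\beta)\delta_0/L$, and all $x_0$ with $f(x_0)>0$.

Case (a) is tight by Theorem 1. Case (b) is tight for bounded $\kappa$, by the next result.

**Proposition 1.** Under Assumption 1, with 1-bit compression, let $\beta\ge3/4$ and $\gamma L\le(1-\beta)/(16\sqrt{b\kappa})$. Then the loss is bounded, and $\sum_t\|\nabla f(x_t)\|_V^2\le2\Delta/\gamma$.

Without compression, the threshold for $\gamma L$ on quadratics has order $1/(1-\beta)$. In the setting of Theorem 3, compression multiplies it by $O((1-\beta)^2\delta_0)$.

**Conclusions.** In the worst case, both compressors of APMSqueeze need a learning rate proportional to $1-\beta$. For Top-$k$, the cause is the order of compression and preconditioning, and rescaling repairs it. Our stability results do not cover noisy or heterogeneous gradients. We do not claim that a warm-up on our objectives would produce the given $V$.

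## 6 Broader Impact

These results indicate that a learning rate tuned for Adam should be checked again when compression starts. They are worst-case statements with unoptimized constants, and we ran no experiments. In particular, we have not shown that $\beta_0\le0.9$.

# Supplementary

## A Proof of Theorem 1

Write $E_t=P_{t-1}-m_{t-1}$, so that $P_t=E_t+g_t$ and $E_0=0$. We use two standard consequences of smoothness:
$$\|\nabla f(y)\|_V^2\le2L(f(y)-f^*),\qquad f(x)-f^*\le2(f(y)-f^*)+L\|x-y\|_{V^{-1}}^2 .\tag{3}$$

**Lemma 1.** Let $A\ge1$, and suppose that $\sum_{t\le T}\|E_t\|^2\le A^2\sum_{t\le T}\|g_t\|^2$ for all $T$. If $\gamma L\le1/(4Ar)$, then $\sum_t\|g_t\|_V^2\le2\Delta/\gamma$ and the loss is bounded.

*Proof.* The points $y_t=x_t-\gamma VE_t$ satisfy $y_{t+1}=y_t-\gamma Vg_t$. Hence
$$f(y_{t+1})\le f(y_t)-\gamma\|g_t\|_V^2+\gamma^2L\|E_t\|_V\|g_t\|_V+\tfrac12\gamma^2L\|g_t\|_V^2 .$$
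The hypothesis holds in the $V$-norm with $Ar$ in place of $A$. Summing and applying Cauchy–Schwarz gives
$$f(y_{T+1})+\frac\gamma2\sum_{t\le T}\|g_t\|_V^2\le f(x_0).$$
It follows that $E_t\to0$, and then (3) bounds $f(x_t)$. ∎

For a nearest-point compressor,
$$\|E_{t+1}\|^2=\|P_t\|^2-a(2-a)\|\mathcal C(P_t)\|^2\le(1-a\delta)\|P_t\|^2 .\tag{4}$$
Thus $\|E_{t+1}\|\le(1-a\delta/2)(\|E_t\|+\|g_t\|)$. By Young's convolution inequality, Lemma 1 applies with $A=2/(a\delta)$.

Let $\tau\le1/2$ be a small absolute constant, to be fixed below. If $a>\tau$ or $\kappa>1+\tau$, then $a+\psi\ge c_\tau r$ for some $c_\tau>0$. In that case $\Phi\ge c_\tau r/(a\delta)$, and Lemma 1 proves the theorem.

**The remaining case.** Assume $a\le\tau$ and $\epsilon:=\kappa-1\le\tau$. The theorem is invariant under $(V,\gamma,L)\mapsto(sV,\gamma/s,sL)$, so we may take $I\preceq V\preceq(1+\epsilon)I$. Then $f$ is also $L$-smooth in the Euclidean norm.

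Set $\theta=\tau\delta$ and $\eta=\gamma L/\theta$. Since $\psi\ge\epsilon^2/9$, choosing $c_1\le\tau^2/9$ gives
$$\eta\le\tau,\qquad \epsilon^2\eta/a\le\tau .\tag{5}$$
Until $\tau$ is fixed, the constants in $O(\cdot)$ do not depend on it.

Successive messages can be orthogonal, so the friction need not be visible in a single step. We therefore average over about $1/\theta$ steps. Starting from $u_0=R_0=w_{-1}=0$, define
$$u_{t+1}=(1-\theta)u_t+\theta m_t,\qquad R_{t+1}=(1-\theta)R_t+\theta P_t,\qquad w_t=(1-\theta)w_{t-1}+\theta g_t .$$
Induction using (2) gives $\theta(P_t-R_t)=w_t-u_t$.

Put $y_t=x_t+\gamma Vu_t/\theta$, $h_t=\nabla f(y_t)$ and $F_t=(f(y_t)-f^*)/\gamma$. Then $y_{t+1}=y_t-\gamma Vu_t$, and
$$\|g_t-h_t\|\le2\eta\|u_t\|,\qquad\|h_{t+1}-h_t\|\le2\eta\theta\|u_t\|,\qquad\|h_t\|^2\le2\eta\theta F_t .\tag{6}$$

Fix $T\ge1$. All sums below run over $0\le t<T$. Let
$$U^2=\sum\|u_t\|^2,\qquad M^2=\sum\|m_t\|^2,\qquad H^2=\sum\|h_t\|^2,\qquad B^2=\|u_T\|^2/\theta,$$
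$$S=F_0+F_T+K(R_T)+U^2+B^2+\theta M^2 .$$
We will show that $S\le6F_0$.

**Step 1: averaging errors.** Let $d_t=w_{t-1}-h_t$. Then
$$d_{t+1}=(1-\theta)d_t+\theta(g_t-h_t)+h_t-h_{t+1}.$$
By (6) and convexity, $\|d_{t+1}\|^2\le(1-\theta)\|d_t\|^2+16\theta\eta^2\|u_t\|^2$. Summing, with $d_0=-h_0$, gives
$$\sum\|d_t\|^2+\|d_T\|^2/\theta=O(\eta S),\qquad\text{and so}\qquad\|w_{T-1}\|^2=O(\eta\theta S).\tag{7}$$
We also have $\|R_T\|^2\le2K(R_T)/(a\delta)$, and
$$P_{T-1}=R_T+m_{T-1}+\frac{(1-\theta)w_{T-1}-u_T}{\theta}.$$
These give the first bound below. The second follows from the definition of $\delta$.
$$\|P_{T-1}\|^2=O\Big(\frac S{a\theta}\Big),\qquad\|P_t\|\le\frac{\|m_t\|}{a\sqrt\delta}.\tag{8}$$

**Step 2: the gradients.** Let $Z_t=E_t+u_t/\theta$. Then $Z_0=0$ and $Z_{t+1}-Z_t=g_t-u_t$. By (4) and (8),
$$\|Z_T\|^2=O\Big(\frac{S}{a\theta}\Big),\qquad\sum\|Z_{t+1}\|^2=O\Big(\frac{S}{a^2\theta^2}\Big).$$
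Summation by parts and (6) yield
$$\sum\langle h_t,g_t-u_t\rangle=\langle h_T,Z_T\rangle+\sum\langle h_t-h_{t+1},Z_{t+1}\rangle=O\big(\sqrt{\eta/a}+\eta/a\big)S .$$
The left side is at least $H^2-2HU$. Hence
$$H^2=O(1+\eta/a)\,S .\tag{9}$$
By (5), it follows that $|\sum\langle h_t,(V-I)u_t\rangle|\le\epsilon HU=O(\sqrt\tau S)$. Smoothness gives $|F_{t+1}-F_t+\langle h_t,Vu_t\rangle|\le2\eta\theta\|u_t\|^2$. Therefore
$$\sum\langle h_t,u_t\rangle=F_0-F_T+O(\sqrt\tau S).\tag{10}$$

**Step 3: the energy.** Since $K$ is convex and $m_t\in\partial K(P_t)$,
$$K(R_{t+1})-K(R_t)\le\theta\big(K(P_t)-K(R_t)\big)\le\langle m_t,w_t-u_t\rangle .\tag{11}$$
We have $m_t=u_t+(u_{t+1}-u_t)/\theta$. So for every sequence $z_t$,
$$\sum\langle m_t,z_t\rangle=\sum\Big\langle u_t,\;z_t-\frac{z_t-z_{t-1}}\theta\Big\rangle+\frac{\langle u_T,z_{T-1}\rangle}\theta .\tag{12}$$
For $z=w$, the vector paired with $u_t$ is $h_t+(2-\theta)d_t-(1-\theta)(g_t-h_t)$. By (6), (7) and (10),
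$$\sum\langle m_t,w_t\rangle=F_0-F_T+O(\sqrt\tau S).$$
Expanding $\|u_{t+1}\|^2$ and summing gives
$$2(1-\theta)\sum\langle m_t,u_t\rangle=B^2+(2-\theta)U^2-\theta M^2 .\tag{13}$$
Substituting both into the sum of (11), we obtain
$$F_T+K(R_T)+U^2+\tfrac12B^2\le F_0+\tfrac12\theta M^2+O(\sqrt\tau S).\tag{14}$$

**Step 4: the messages.** We have $\|m_t\|^2=a\langle m_t,P_t\rangle$. So (12) with $z=P$ gives
$$\theta M^2=a\theta\sum\langle u_t,P_t\rangle-a\sum\langle u_t,g_t-m_{t-1}\rangle+a\langle u_T,P_{T-1}\rangle .$$
By (8), the first term is at most $\theta UM/\sqrt\delta\le\sqrt\tau S$, and the last is $O(\sqrt aS)$.

The middle term is $O(aS)$. Indeed, $\sum\langle u_t,g_t\rangle=O(S)$ by (6) and (10), and (13) shows that
$$\sum\langle u_t,m_{t-1}\rangle=(1-\theta)\sum\langle u_t,m_t\rangle+\theta M^2-\langle u_T,m_{T-1}\rangle=O(S).$$
Thus $\theta M^2=O(\sqrt\tau S)$, and (14) gives $S\le3F_0+O(\sqrt\tau S)$. We now fix $\tau$ small enough that this implies $S\le6F_0=6\Delta/\gamma$.

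This bound holds for every $T$. The gradient bound follows from (6) and (9), because $\eta/a=\gamma L/(\tau a\delta)$. Finally, (3) gives $f(x_T)-f^*=O(\gamma F_T+\gamma\eta B^2)=O(\Delta)$. ∎

## B Proof of Corollary 1

In the coordinates $V^{-1/2}x$, the rescaled variant is (2) with $V=I$, and the objective is $L$-smooth. Theorem 1 applies with $\psi=0$. We work in these coordinates.

First we show that $\gamma\sum_t\langle P_t,m_t\rangle=O(\Delta/(a\delta))$. If $a\le\tau$, this follows from $\theta M^2\le6\Delta/\gamma$. Otherwise, (4) gives
$$\sum_t\langle P_t,m_t\rangle\le\sum_t\big(\|P_t\|^2-\|E_t\|^2\big)\le(2A+1)\sum_t\|g_t\|^2$$
with $A=2/(a\delta)$, and Lemma 1 applies.

Let $z_t=x_t-x^*$. Substitute $g_t=P_t-P_{t-1}+m_{t-1}$ and sum by parts:
$$\sum_{t\le T}\langle g_t,z_t\rangle\le\frac{\|z_0\|^2-\|z_T\|^2}{2\gamma}+\langle P_T,z_T\rangle+\gamma\sum_{t<T}\langle P_t,m_t\rangle .$$
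The terms involving $z_T$ total at most $\gamma\|P_T\|^2/2$. This tends to zero, since $\langle P_t,m_t\rangle\ge a\delta\|P_t\|^2$ is summable. Convexity gives $f(x_t)-f^*\le\langle g_t,z_t\rangle$, which finishes the proof. ∎

## C Proof of Theorem 2

In one chunk, choose disjoint blocks $I_1,I_2$ of size $N=\lfloor b/2\rfloor\ge k$. Let $V$ equal $V_2=\kappa$ on $I_2$ and $V_1=1$ everywhere else. Set
$$\alpha=ak/N\le\min\{a,3a\delta\}.$$

We feed (2) a bounded sequence $g_t$ that is constant on each block and zero elsewhere. We then construct $f$ with $\nabla f(x_t)=g_t$, so the run on $f$ reproduces the trajectory. By (4), $P_t$ and $e_t$ are bounded.

Let $c_0=10^{-7}$. There are two cases.

### C.1 The case $a>c_0\psi/r$

Here $\Phi\lesssim r/\delta$. Let every $g_t$ equal the vector $g$ with entries $1$ on $I_1$ and $1/r$ on $I_2$. Put $J=\lfloor1/(4\alpha)\rfloor$.

We claim that for $t\ge J$, every nonzero entry of $m_t$ is at least $N/(8k)$. The preceding $J$ steps make $kJ$ selections. So at least $k$ coordinates of $I_1$ were each selected at most
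$$\min\Big\{J,\frac{kJ}{N-k+1}\Big\}\le\frac{2kJ}N\le\frac1{2a}$$
times in those steps. Each selection multiplies the entry by $1-a$. By Bernoulli's inequality, these coordinates retain at least half of each of the last $J+1$ gradients. They therefore have $P_{t,i}\ge(J+1)/2\ge1/(8\alpha)$. The $k$ largest entries obey the same bound, which proves the claim.

For $i\in I_2$, the values $x_{t,i}$ are nonincreasing. From time $J$ on, each nonzero step has length at least $\gamma\kappa N/(8k)$. On the interval covered by such a step, let $\phi_i'$ equal $1/r$ at both ends and $-5/r$ at the midpoint, and be linear in between. Its mean on the interval is $-2/r$. Elsewhere let $\phi_i'=1/r$. Define
$$f_0(x)=\sum_{i\in I_1}x_i+\sum_{i\in I_2}\phi_i(x_i).$$
Then $\nabla f_0(x_t)=g$. The preconditioned smoothness constant of $f_0$ is at most $96k/(\gamma rN)\lesssim1/(\gamma\Phi)$.

Since $\sum_{s<t}m_s=tg-E_t$, we have $f_0(x_t)=-\gamma Nt+2\gamma Nt$ up to a bounded term. This tends to $+\infty$.

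To bound the function below, take $f=\Psi\circ f_0$. Here $\Psi$ is the identity on $[\inf_tf_0(x_t),\infty)$, and to the left of this interval $\Psi'$ falls linearly to zero and stays there. The gradient of $f_0$ is bounded. So a slow enough fall increases the smoothness constant by as little as we wish.

### C.2 The case $a\le c_0\psi/r$

Here $a\le c_0$ and $\Phi\le2\psi/(a\delta)$. Set
$$\omega=\frac{192\,\alpha r}{\kappa-1},\qquad\text{so that}\qquad\alpha\le r\omega,\qquad r\omega^2\le\frac{192^2\alpha^2}\psi,\qquad\omega\le1 .\tag{15}$$

We will keep all entries of $P_t$ in the two blocks near a common, oscillating level $s_t$. Block $I_2$ will be selected more often while this level falls.

Let $T_0$ be a large integer, and define
$$\bar s_t=2-2(1-\alpha/2)^{t+1},\qquad\rho_t=\min\{1,(t-T_0)_+/T_0\},$$
$$s_t=\bar s_t+\rho_t\cos\omega t,\qquad\ell_{t,2}=(1-\rho_t)\frac{\bar s_t}2+\rho_t\frac{1+\sin\omega t}{4r},\qquad\ell_{t,1}=s_t-\ell_{t,2}.$$
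The gradient entries on $I_j$ are
$$g_{0,j}=\alpha,\qquad g_{t+1,j}=s_{t+1}-s_t+\alpha\ell_{t,j}.$$
They equal $\alpha$ up to time $T_0$.

For large $T_0$, we have $\ell_{t,j}\ge0$ and $s_t\le3$ for all $t$, and $s_t\ge3/4$ for $t\ge T_0$. From time $T_0$ on, the first and second differences of $s_t$ are at most $\omega$ and $\omega^2$ in magnitude, and the first differences of $\ell_{t,2}$ are at most $\omega/(4r)$. These three bounds hold up to errors that vanish uniformly as $T_0\to\infty$. Using $\alpha\le r\omega$, we can therefore fix $T_0$ so that
$$\sqrt{V_j}\,|g_{t+1,j}-g_{t,j}|\le3r\omega^2\qquad\text{for all }t,j.\tag{16}$$

**Lemma 2.** Under Top-$k$, suppose coordinates $i,i'$ of one chunk always receive equal gradients. Then
$$|P_{t+1,i}-P_{t+1,i'}|\le\max\{|P_{t,i}-P_{t,i'}|,\;a\|P_t\|_\infty\}.$$

*Proof.* If both or neither are selected, the difference does not grow. Suppose that only $i$ is selected and, by symmetry, that $P_{t,i}\ge0$. Then the difference $P_{t,i}-P_{t,i'}$ is nonnegative, and it decreases by $aP_{t,i}$. ∎

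**Lemma 3.** Let $Q_{t,i}=P_{t,i}-s_t$, and let $q_{t,j}$ be its mean over $I_j$. Put $\varrho=4a$. For all $t$, the entries of $Q_t$ within a block differ by at most $\varrho$, and
$$|q_{t,j}|\le7\varrho,\qquad|q_{t,1}+q_{t,2}|\le9\varrho .$$

*Proof.* We have $Q_0=0$. Assume the claim at time $t$. Then $|Q_{t,i}|\le8\varrho\le1/2$, so $P_{t,i}\le4$ on both blocks. These entries are also positive: for $t\le T_0$ all gradients so far are positive, and for $t\ge T_0$ we have $P_{t,i}\ge1/4$.

The selected set $\mathcal S$ therefore consists of $k$ largest entries of $Q_t$ on $I_1\cup I_2$. Lemma 2 gives the first claim at time $t+1$. The increments of the means are
$$q_{t+1,j}-q_{t,j}=\alpha\ell_{t,j}-\frac aN\sum_{i\in\mathcal S\cap I_j}P_{t,i},\qquad\sum_j(q_{t+1,j}-q_{t,j})=-\frac aN\sum_{i\in\mathcal S}Q_{t,i}.$$
Each has magnitude at most $\varrho$. It remains to check its sign near each boundary.

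- If $q_{t,1}+q_{t,2}>8\varrho$, the selected entries of $Q_t$ have positive mean. The sum decreases.
- If $q_{t,1}+q_{t,2}<-8\varrho$, both means are below $-\varrho$. All entries of $Q_t$ are then negative, and the sum increases.
- If $q_{t,j}>6\varrho$, the other mean is below $3\varrho$. Then $\mathcal S\subseteq I_j$, and each selected entry of $P_t$ exceeds $s_t\ge\ell_{t,j}$. So $q_{t,j}$ decreases.
- If $q_{t,j}<-6\varrho$, the other mean exceeds $-3\varrho$. Then $\mathcal S$ misses $I_j$, and $q_{t,j}$ does not decrease. ∎

**The trajectory climbs.** On $I_j$ we have $m_{t,i}=\alpha\ell_{t,j}-(Q_{t+1,i}-Q_{t,i})$. Hence
$$\frac{\langle g_{t+1},Vm_t\rangle}N=\alpha s_t(s_{t+1}-s_t)+\alpha(\kappa-1)\ell_{t,2}(s_{t+1}-s_t)+\alpha^2(\ell_{t,1}^2+\kappa\ell_{t,2}^2)-\sum_jV_jg_{t+1,j}(q_{t+1,j}-q_{t,j}).$$
We bound the upper limit of the time average of each term.

1. The first is at most $0$, because $s_t(s_{t+1}-s_t)\le(s_{t+1}^2-s_t^2)/2$.
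2. The second equals $-\alpha(\kappa-1)\sin\omega/(8r)$, which is at most $-12\alpha^2$.
3. The third is at most $10\alpha^2$.
4. Summation by parts, (16) and Lemma 3 bound the fourth by $168\,ar^2\omega^2$. By (15) and the choice of $c_0$, this is at most $\alpha^2$.

The total is at most $-\alpha^2$. Therefore
$$\varphi_t:=-\gamma\sum_{s<t}\langle g_{s+1},Vm_s\rangle\to+\infty .$$

**Constructing the objective.** Define $\zeta(x)\in\mathbb R^2$ by
$$\zeta_j(x)=(NV_j)^{-1/2}\sum_{i\in I_j}x_i .$$
If $f=\varphi\circ\zeta$, the preconditioned smoothness constant of $f$ is at most $\operatorname{Lip}(\nabla\varphi)$. We need $\nabla\varphi(\zeta^t)=\Gamma_t$, where $\zeta^t=\zeta(x_t)$ and $\Gamma_{t,j}=\sqrt{NV_j}\,g_{t,j}$. Note that $\varphi_{t+1}-\varphi_t=\langle\Gamma_{t+1},\zeta^{t+1}-\zeta^t\rangle$.

For $t\ge T_0$ we have $\|\zeta^{t+1}-\zeta^t\|_1\ge\gamma\alpha\sqrt N/4$. Before that time, $\Gamma_t$ is constant. So (16) gives
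$$\|\Gamma_{t+1}-\Gamma_t\|\le\Lambda\|\zeta^{t+1}-\zeta^t\|_1,\qquad\Lambda=\frac{20r\omega^2}{\gamma\alpha}\lesssim\frac1{\gamma\Phi}.$$
Both coordinates of $\zeta^t$ are nonincreasing. Thus the $\ell_1$ length of any part of the path equals the $\ell_1$ distance between its ends. Summing along the path gives, for all $s,t$,
$$\|\Gamma_t-\Gamma_s\|\le2\Lambda\|\zeta^t-\zeta^s\|,\qquad|\varphi_t-\varphi_s-\langle\Gamma_s,\zeta^t-\zeta^s\rangle|\le2\Lambda\|\zeta^t-\zeta^s\|^2 .\tag{17}$$

We use two classical facts about a closed set $X\subset\mathbb R^2$.

- *Whitney–Glaeser extension* (see Azagra et al., 2018). Values and gradients on $X$ that satisfy (17) extend to a function $\varphi$ on $\mathbb R^2$ with $\operatorname{Lip}(\nabla\varphi)=O(\Lambda)$.
- *Regularized distance* (Stein, 1970, Chapter VI, Theorem 2). There is a function $D\asymp\operatorname{dist}(\cdot,X)$, smooth off $X$, with $\|\nabla D\|=O(1)$ and $\|\nabla^2D\|=O(1/D)$. Consequently $D^2$ has an $O(1)$-Lipschitz gradient, which vanishes on $X$.

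Apply these to $X=\{\zeta^t\}$, which is closed because the path escapes to infinity. The extension satisfies
$$\varphi\ge\inf_t\varphi_t-\sup_t\|\Gamma_t\|\operatorname{dist}(\cdot,X)-O(\Lambda)\operatorname{dist}(\cdot,X)^2 .$$
Adding a large absolute multiple of $\Lambda D^2$ makes it bounded below, without changing its values or gradients on $X$. The resulting $f$ has $f(x_t)=\varphi_t\to+\infty$.

In both cases the smoothness constant is $O(1/(\gamma\Phi))$. This is at most $L$ when $C_2$ is large enough. ∎

## D Proof of Theorem 3

The chunks will traverse the same ellipse at equally spaced phases. Their average then acts as a linear map that includes a rotation.

**Blocks.** Choose two blocks of size $N$ in each chunk.

- In case (a), take $N=\lfloor b/2\rfloor$, with $V=1/2$ on the first block and $V=1$ on the second. Set $\alpha=ak/N$, and let $c$ be Top-1 on $\mathbb R^2$.
- In case (b), take $N=1$, with the larger entry of $V$ second. Set $\alpha=a/\sqrt b$, and let $c(p)=\|p\|\operatorname{sign}(p)$ on $\mathbb R^2$.

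In both cases $\alpha\asymp a\delta_0$.

Dividing $V$ by $s$ and $x$ by $\sqrt s$ on one chunk preserves both (2) and $L$, by homogeneity of $\mathcal C$. So we may assume that the two block weights in chunk $l$ are $(V_{l,1},V_{l,2})=(\varrho_l,1)$, with $\varrho_l\le1$.

**An ellipse with nonzero circulation.** For $w\in\mathbb C^2$ with $|w_j|\le1$, let $p(\phi)=\operatorname{Re}(we^{\mathrm i\phi})$. For $\varrho\in[0,1]$, define
$$Z=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\phi}\big[\varrho w_1c_1(p(\phi))+w_2c_2(p(\phi))\big]\,d\phi .$$
Since $we^{\mathrm i\phi}=p(\phi)-\mathrm ip'(\phi)$, we have
$$-2\pi\operatorname{Im}Z=\oint(\varrho c_1\,dp_1+c_2\,dp_2).$$

In case (a), take $\varrho=1/2$ and $p(\phi)=(\cos(\phi+\pi/6),\cos(\phi-\pi/6))$. Coordinate 2 is selected for $\phi\in(0,\pi/2)$ modulo $\pi$, while $p_2^2$ falls from $3/4$ to $1/4$. On the other arcs, $p_1^2$ rises from $1/4$ to $3/4$. The circulation is $(\varrho-1)/2=-1/4$.

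In case (b), the circulation is $\oint\|p\|\,d(\varrho|p_1|+|p_2|)$. By Green's theorem for Lipschitz functions, it equals, up to sign, the integral of
$$\operatorname{sign}(p_1p_2)\,\frac{|p_1|-\varrho|p_2|}{\|p\|}$$
over the interior of the ellipse. The integrand has magnitude at most $1$. On a fixed double cone around $\pm(2,1)$, it is at least $1/3$ for all $\varrho\in[0,1]$. Fix a nondegenerate ellipse thin enough that 90% of its area lies in this cone. The circulation is then bounded away from zero, uniformly in $\varrho$.

Since $|Z|=O(1)$, in both cases there is an absolute constant $\chi>0$ with
$$|Z|-\operatorname{Re}Z\ge2\chi .\tag{18}$$

**The quadratic.** Let $\varepsilon$ be a small absolute constant and $n'$ a large one, both fixed below. If $n\ge n_0:=n'\lceil1/\varepsilon\rceil$, there are $n'$ chunks whose ratios $\varrho_l$ lie within $\varepsilon$ of a common $\varrho$. Number them $1,\dots,n'$.

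Put $w_l=e^{2\pi\mathrm il/n'}w$, and write $\bar x_{l,j}$ for the mean of $x$ on block $(l,j)$. Define
$$\zeta(x)=\frac1{n'}\sum_{l,j}w_{l,j}\bar x_{l,j}\in\mathbb C,\qquad f(x)=\frac{Ln'N}4|\zeta(x)|^2 .$$
Cauchy–Schwarz gives $0\le f(x)\le\frac L2\|x\|_{V^{-1}}^2$. So $f$ is a convex quadratic satisfying Assumption 1.

For $q\in\mathbb C$, let $p_l(q)=\operatorname{Re}(w_lq^*)\in\mathbb R^2$, where $q^*$ is the complex conjugate. Let
$$q_t=\frac L2\sum_{s\le t}\zeta(x_s),$$
so that $q_{-1}=0$ and $q_0\ne0$. For a coordinate $i$ in block $(l,j)$,
$$P_{t,i}=p_{l,j}(q_t)-\sum_{s<t}m_{s,i}.\tag{19}$$
With $h=\gamma L\alpha/2$, the update of $x$ gives
$$q_{t+1}-2q_t+q_{t-1}=-h(Zq_t+\xi_t),\qquad\xi_t:=\frac1{n'}\sum_{l,j}w_{l,j}V_{l,j}\frac{\bar m_{t,l,j}}\alpha-Zq_t .\tag{20}$$

Call time $t$ *good at scale $R$* if the following conditions hold.

1. $|q_t|\le R$.
2. Every entry of $P_t$ in block $(l,j)$ is within $\varepsilon R$ of $p_{l,j}(q_t)$.
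3. In each chunk, the remaining entries of $P_t$ have Euclidean norm at most $\varepsilon R$.

**Lemma 4.** If $t$ is good at scale $R$, then $|\bar m_{t,l,j}|=O(\alpha R)$ and $|\xi_t|=O(\sqrt\varepsilon+1/n')R$.

*Proof.* For either compressor, $|\bar m_{t,l,j}|/\alpha=O(|q_t|+\varepsilon R)$. This proves the first claim. It also proves the second when $|q_t|\le\sqrt\varepsilon R$.

Suppose that $|q_t|>\sqrt\varepsilon R$. The map $c$ is discontinuous only on two lines: the diagonals in case (a), and the axes in case (b). Consider a chunk for which $p_l(q_t)$ is farther than $2\varepsilon R$ from these lines. In case (a), Top-$k$ selects entirely within the block of larger magnitude. In case (b), the two signs agree with those of $p_l(q_t)$. Either way,
$$\bar m_{t,l,j}/\alpha=c_j(p_l(q_t))+O(\varepsilon R).$$
The ellipse crosses the lines transversally, so the other chunks form a fraction $O(\sqrt\varepsilon+1/n')$. Replacing $\varrho_l$ by $\varrho$ costs $O(\varepsilon R)$. What remains is a Riemann sum for $Zq_t$ with a piecewise Lipschitz integrand, and its error is $O(R/n')$. ∎

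Fix $\varepsilon$ and $n'$ so that Lemma 4 gives $|\xi_t|\le\chi R/2$.

**Growth.** Let $\lambda$ solve $\lambda+1/\lambda=2-hZ$, with $|\lambda|=1+\nu\ge1$. We have $|\lambda+1/\lambda\pm2|=|\lambda\pm1|^2/|\lambda|$. By the parallelogram law and (18),
$$\frac{\nu^2}{1+\nu}=|\lambda|+\frac1{|\lambda|}-2=\frac{h|Z|+|4-hZ|}2-2\ge\chi h .\tag{21}$$
Set $U_t=q_t-q_{t-1}/\lambda$ and $R_t=(1+\nu)|U_t|/\nu$. By (20),
$$U_{t+1}=\lambda U_t-h\xi_t .$$

We prove by induction that $t$ is good at scale $R_t$, and that $R_{t+1}\ge(1+\nu/2)R_t$. Assume both statements for all $s<t$. Then
$$|q_t|\le\sum_{s\le t}|\lambda|^{s-t}|U_s|\le R_t,\qquad\sum_{s<t}R_s\le\frac{2R_t}\nu .$$
By (19) and Lemma 4, each block mean of $P_t$ is within $O(\alpha/\nu)R_t$ of $p_{l,j}(q_t)$.

- In case (a), Lemma 2 puts each entry within $O(aR_t)$ of its block mean. The remaining entries are zero.
- In case (b), each remaining coordinate has zero gradient. Its magnitude therefore obeys $|P_{s+1,i}|\le\max\{|P_{s,i}|,\alpha\|P_s^{(l)}\|\}$, where $P_s^{(l)}$ is its chunk. Together, these coordinates have norm $O(\sqrt b\,\alpha R_t)=O(aR_t)$.

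So $t$ is good once $a+\alpha/\nu$ is below an absolute constant. By (21), $(\alpha/\nu)^2\le2\alpha/(\chi\gamma L)$. The requirement is thus met when $\beta\ge\beta_0$ and $\gamma L\ge C_3a\delta_0$.

Lemma 4 and (21) now give $h|\xi_t|\le\nu|U_t|/2$. Hence $|U_{t+1}|\ge(1+\nu/2)|U_t|$, which completes the induction.

Finally, $f(x_t)$ is a fixed positive multiple of $|q_t-q_{t-1}|^2$. If $\limsup_t f(x_t)^{1/t}\le1$, then $q_t$ and $U_t$ would grow subexponentially, a contradiction. ∎

## E Proof of Proposition 1

On a chunk, let $\mathcal N$ be the norm whose unit ball is the sum of the Euclidean unit ball and the cube $[-b^{-1/2},b^{-1/2}]^b$. Then $\|P\|/2\le\mathcal N(P)\le\|P\|$. Put $\tau=a/(2\sqrt b)$.

Suppose that $\mathcal N(P)=1$. Then $|P_i|\le b^{-1/2}+y_i$ for some $y\ge0$ with $\|y\|\le1$. The entries of $a\,\mathcal C(P)$ have magnitude $s=a\|P\|/\sqrt b$. Since $a\le1/4$, we have $2\tau\le s\le1/(2\sqrt b)$. Using $b^{-1/2}+y_i\le2$, we obtain
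$$\big||P_i|-s\big|\le\max\{s,\;b^{-1/2}+y_i-s\}\le(1-\tau)(b^{-1/2}+y_i).$$
Thus, on each chunk,
$$\mathcal N(E_{t+1})\le(1-\tau)\big(\mathcal N(E_t)+\mathcal N(g_t)\big).$$
By Young's inequality, Lemma 1 applies with $A=2/\tau=4\sqrt b/a$. ∎
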